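# A Short Proof of the Regret Guarantee for Consistent and High-Quality Panoramic Scene Delivery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Steiger, Wu, and Li model wireless panoramic scene delivery as a risk-averse bandit with reward-dependent switching costs, and bound the regret of their LOBOS algorithm. Their proof builds on the mean-variance theory of Vakili and Zhao. We give a short, self-contained proof from the Cauchy–Schwarz and Hoeffding inequalities. One telescoping sum controls the optimal adaptive policy, and the Bernoulli feedback removes the need for a mean-variance concentration bound. We obtain a regret bound for all parameter values. It implies the original bound, with its constants, under conditions that the original statement omits and that we show cannot be dropped. It also improves the best rate given by that bound from $O(\sqrt T\log T)$ to $O(\sqrt T)$.**

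***Index Terms*—Panoramic scene delivery, mean-variance bandits, switching costs, regret analysis.**

## I. Introduction

A server streaming a panoramic scene must decide, for each frame, how much of the scene to send and at what quality. Steiger, Wu, and Li [1] score these decisions by a *quality of experience* (QoE) that rewards delivered quality and penalizes both its variance and its abrupt changes. Their main theorem bounds the QoE regret of LOBOS, an upper confidence bound (UCB) algorithm that reconsiders its arm only when a block begins or a frame is lost.

Three things make the analysis harder than that of ordinary UCB. The optimal policy need not play a fixed arm, the index contains an estimated variance, and one wrong decision can persist for a whole block. In [1], the first two are handled by results of Vakili and Zhao [3]. The third is handled in a technical report [2], using sub-blocks and a Dirichlet series. (We rely on the summary of [2] in [1] and have not seen the report.) We give a brief direct argument for each, and assume no result from [1]–[3].

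### A. Related Work

*1) Risk-Averse Bandits:* Sani et al. [4] introduced the mean-variance bandit. Vakili and Zhao [3] derived an exact regret formula, which we rederive as (3). They also gave two bounds on the advantage of the optimal policy over the best fixed arm, by separate arguments, one of which needs a lemma on stopped sample means. Cassel et al. [5] study this advantage for more general criteria. Our Lemma 1 yields both bounds of [3] at once, for horizons of at least two. Its quadratic potential is of a kind familiar from online prediction with square loss (e.g., [6]).

*2) Confidence Bounds:* We follow the UCB argument of Auer et al. [7]. Zimin et al. [8] pass confidence intervals through a Lipschitz risk measure, and Zhu and Tan [9] use the fact that the mean-variance of a Bernoulli arm is a function of its mean. Lemma 3 combines these ideas. It pays for the block length additively, as Joulani et al. [10] do for feedback delays.

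*3) Bandits with Switching Costs:* Block schedules go back to Agrawal et al. [11]. The idea of bounding the switching cost of LOBOS by counting blocks is that of [1], following [12]. Lemma 2 carries out this count.

### B. Our Contributions

1) We bound the value of every adaptive policy by one telescoping sum (Lemma 1). This is the main new step.
2) We prove a regret bound for LOBOS for all horizons and weights (Theorem 1), and deduce the bound of [1] term by term (Theorem 2).
3) We show that the statement printed in [1] needs a limit on the switching weight, a horizon of at least two and, when there is only one delivery portion, a rescaling of its variances. Our limit on the weight is the best possible up to a constant factor. The parameters used in the experiments of [1] require no correction.

Sections II and III recall the model and the algorithm. Section IV contains the whole proof, Section V gives the counterexamples, and Section VI concludes.

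## II. Problem Setting

There are $M$ quality levels with distinct positive utilities, and $N$ delivery portions. Each of the $K\triangleq MN$ pairs is an *arm*. We assume $K\ge2$, since otherwise the regret is zero. Arm $i$ has the utility $q_i$ of its quality level, and $Z_i(t)\in\{0,1\}$ indicates whether it would deliver the viewport in timeslot $t$. The vectors $(Z_i(t))_i$ are i.i.d. over time, with $\mu_i\triangleq\mathbf E[Z_i(t)]$ and $\sigma_i^2\triangleq\mu_i(1-\mu_i)$.

A policy chooses an arm $A(t)$ based on the past and receives $r_t\triangleq q_{A(t)}Z_{A(t)}(t)$. Define

$$R(T)\triangleq\mathbf E\sum_{t=1}^T r_t,\qquad V(T)\triangleq\mathbf E\sum_{t=1}^T\Big(r_t-\frac1T\sum_{\tau=1}^Tr_\tau\Big)^2.$$

Let $C(T)$ be the expected number of $t\in\{2,\dots,T\}$ for which frames $t-1$ and $t$ are both delivered, at different quality levels. For weights $\alpha_R,\alpha_V,\alpha_C>0$ and $\rho\triangleq\alpha_R/\alpha_V$,

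$$\mathrm{QoE}(T)\triangleq\alpha_V\big(\rho R(T)-V(T)\big)-\alpha_CC(T).$$

The regret $\mathrm{Reg}(T)$ is the shortfall in QoE from the best policy that knows the $\mu_i$.

The reward of arm $i$ has variance $v_i\triangleq q_i^2\sigma_i^2$ and *mean-minus-variance* $w_i\triangleq\rho q_i\mu_i-v_i$. As in [1], we assume that a unique arm, written $*$, maximizes $w_i$. Let

$$\Delta_i\triangleq w_*-w_i,\qquad \Gamma_i\triangleq q_*\mu_*-q_i\mu_i,\qquad \zeta_i\triangleq\Delta_i+\Gamma_i^2,\qquad Q_i\triangleq\max\{q_i,q_i^2\}.$$

The subscript "max" denotes a maximum over all arms.

## III. The LOBOS Algorithm

### A. UCB Estimates

Let $H_i(t)$ count the plays of arm $i$ before timeslot $t$. Let $\overline\mu_i(t)$ be the sample mean of their outcomes, and $\overline\sigma_i^2(t)$ the sample variance, normalized by $H_i(t)$. (Remark 2 discusses the recursion printed for it in [1].) The index of arm $i$ is

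$$U_i(t)\triangleq\overline w_i(t)+\varphi_i\sqrt{\frac{\log t}{H_i(t)}},\tag{1}$$

where $\overline w_i(t)\triangleq\rho q_i\overline\mu_i(t)-q_i^2\overline\sigma_i^2(t)$ and $\varphi_i\triangleq\sqrt{3/2}\,(2+\rho)Q_i$.

### B. Blocks and Opportunistic Switching

The first $K$ timeslots play each arm once, in order of increasing quality. The remaining time is divided into windows $f=1,2,\dots$. For a parameter $\beta\ge2$, window $f$ consists of

$$b_f\triangleq\left\lceil\frac{f^\beta-(f-1)^\beta}{\alpha_Cf}\right\rceil\tag{2}$$

blocks of $f$ timeslots each. We call $t>K$ a *decision* if it starts a block or follows a lost frame. At a decision, LOBOS plays an arm of largest index. Otherwise it repeats the previous arm.

## IV. Quality of Experience Regret Guarantee

Fix $T\ge1$ and write

$$x\triangleq(\alpha_CT)^{1/\beta},\qquad \kappa\triangleq\max_{i\ne*}\frac{\zeta_i}{\Delta_i}\ge1,\qquad G\triangleq v_{\max}\big(1+\log\min\{\kappa,T\}\big).$$

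We first compare an arbitrary policy with $Tw_*$. Let $L(T)\triangleq\sum_{t=1}^T\mathbf E[\zeta_{A(t)}]=\sum_{i\ne*}\zeta_i\mathbf E[H_i(T+1)]$.

**Lemma 1.** *Every policy satisfies*

$$Tw_*-L(T)\le\rho R(T)-V(T)\le Tw_*+G.$$

*Proof.* Let $d_t\triangleq r_t-q_*\mu_*$ and $S_t\triangleq d_1+\dots+d_t$, with $S_0=0$. Then $V(T)=\mathbf E[\sum_td_t^2-S_T^2/T]$. Given the past and $A(t)=i$, the increment $d_t$ has mean $-\Gamma_i$ and variance $v_i$, so $\rho r_t-d_t^2$ has mean $w_i-\Gamma_i^2=w_*-\zeta_i$. Hence

$$\rho R(T)-V(T)=Tw_*-L(T)+\mathbf E[S_T^2]/T.\tag{3}$$

This gives the lower bound. It remains to show that $\mathbf E[S_T^2]/T\le L(T)+G$.

Put $\gamma\triangleq1-1/\kappa$, so that $\Gamma_i^2\le\gamma\zeta_i$ for every arm. Put $\lambda_t\triangleq\gamma t+(1-\gamma)T>0$. Since $\lambda_t=\lambda_{t-1}+\gamma$, Cauchy–Schwarz gives

$$(S_{t-1}-\Gamma_i)^2\le\big(|S_{t-1}|+\sqrt{\gamma\zeta_i}\big)^2\le\lambda_t\Big(\frac{S_{t-1}^2}{\lambda_{t-1}}+\zeta_i\Big).$$

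Given the past and $A(t)=i$, the mean of $S_t^2$ is $(S_{t-1}-\Gamma_i)^2+v_i$. Therefore

$$\frac{\mathbf E[S_t^2]}{\lambda_t}\le\frac{\mathbf E[S_{t-1}^2]}{\lambda_{t-1}}+\mathbf E[\zeta_{A(t)}]+\frac{v_{\max}}{\lambda_t}.$$

As $\lambda_T=T$, summing gives $\mathbf E[S_T^2]/T\le L(T)+v_{\max}\sum_{t=1}^T1/\lambda_t$. Finally, for $1\le t\le T$ we have $\lambda_t\ge\max\{t,c\}$ with $c\triangleq\max\{1,T/\kappa\}$, so

$$\sum_{t=1}^T\frac1{\lambda_t}\le\int_0^T\frac{dy}{\max\{y,c\}}=1+\log\min\{\kappa,T\}.\qquad\square$$

Apply the upper bound to the optimal policy, whose switching cost is nonnegative, and the lower bound to LOBOS. This yields

$$\mathrm{Reg}(T)\le\alpha_VG+\alpha_VL(T)+\alpha_CC(T),\tag{4}$$

where $L$ and $C$ now refer to LOBOS. The next lemma bounds the block lengths and the switching cost.

**Lemma 2.** *If timeslot $t\le T$ lies in window $f$, then $f\le\min\{2\sqrt t,\,x+1\}$. Moreover, LOBOS satisfies*

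$$\alpha_CC(T)\le\alpha_C(K+x)+\frac{\beta}{\beta-1}x^{\beta-1}.$$

*Proof.* Every window contains a block, so $t\ge1+f(f-1)/2\ge f^2/4$.

Suppose block $b$ of window $f$ starts by time $T$. By (2), at least $(f-1)^\beta/\alpha_C+(b-1)f$ timeslots precede it, so this number is less than $T$. Also $b\le b_f$ gives $\alpha_C(b-1)f<f^\beta-(f-1)^\beta$. Together,

$$(f-1)^\beta+\alpha_C(b-1)f<\min\{f,x\}^\beta.$$

Thus $f<x+1$, and

$$\alpha_C(b-1)\le\frac1f\int_{f-1}^{\min\{f,x\}}\beta y^{\beta-1}dy\le\int_{f-1}^{\min\{f,x\}}\beta y^{\beta-2}dy.$$

In each window reached, take the last such $b$, and sum over these fewer than $x+1$ windows. This shows that at most $x+1+\frac{\beta}{\beta-1}x^{\beta-1}/\alpha_C$ blocks start by time $T$.

A switch inside a block follows a lost frame and is free. So only these block starts and the timeslots $2,\dots,K$ can contribute to $C(T)$. $\square$

We now count suboptimal plays. For $i\ne*$, let $u_i\triangleq4\varphi_i^2\log T/\Delta_i^2$.

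**Lemma 3.** *For each $i\ne*$, LOBOS satisfies*

$$\mathbf E[H_i(T+1)]\le17+u_i+x\min\{1,u_i\}.$$

*Proof.* Call $t>K$ *good* if

$$|\overline\mu_j(t)-\mu_j|\le\sqrt{\frac{3\log t}{2H_j(t)}}\qquad\text{for both }j\in\{i,*\},$$

and *bad* otherwise. The successive outcomes of an arm may be taken to be an i.i.d. sequence [14, Sec. 4.6]. Hoeffding's inequality [13] states that the average of $h$ i.i.d. Bernoulli variables is more than $\varepsilon$ from its mean with probability at most $2e^{-2h\varepsilon^2}$. A union bound over the two arms and the possible values $h<t$ of $H_j(t)$ shows that $t$ is bad with probability at most $4/t^2$.

The outcomes are binary, so $\overline\sigma_j^2=\overline\mu_j(1-\overline\mu_j)$. Hence $\overline w_j(t)$ and $w_j$ are the values at $\overline\mu_j(t)$ and $\mu_j$ of the function $p\mapsto\rho q_jp-q_j^2p(1-p)$, which is $(1+\rho)Q_j$-Lipschitz on $[0,1]$. At a good $t$, therefore,

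$$|\overline w_j(t)-w_j|\le\varphi_j\sqrt{\frac{\log t}{H_j(t)}}\qquad\text{for both }j\in\{i,*\}.\tag{5}$$

If a good decision $t\le T$ selects $i$, then

$$w_*\le U_*(t)\le U_i(t)\le w_i+2\varphi_i\sqrt{\frac{\log T}{H_i(t)}},$$

and so $1\le H_i(t)\le u_i$.

A *run* consists of a decision $t\le T$ and the timeslots after it that precede the next decision. We call the run good or bad according to $t$. Each run lies in one block, so by Lemma 2 the bad runs have expected total length at most

$$\sum_{t\ge2}2\sqrt t\cdot\frac4{t^2}\le8\int_1^\infty y^{-3/2}dy=16.$$

If arm $i$ has no good run, only its initial play lies outside the bad runs. Otherwise $u_i\ge1$, the arm has been played at most $u_i+x+1$ times by the end of its last good run, and all its later plays up to time $T$ lie in bad runs. In both cases at most $1+u_i+x\min\{1,u_i\}$ plays lie outside the bad runs. $\square$

**Theorem 1.** *For all $T\ge1$, $\beta\ge2$, and $\alpha_R,\alpha_V,\alpha_C>0$, LOBOS satisfies*

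$$\mathrm{Reg}(T)\le\alpha_VG+\alpha_V\sum_{i\ne*}\zeta_i\big(17+u_i+x\min\{1,u_i\}\big)+\alpha_C(K+x)+\frac{\beta}{\beta-1}x^{\beta-1}.\tag{6}$$

*Proof.* Substitute Lemmas 2 and 3 into (4). $\square$

It remains to put (6) in the form of [1, Theorem 1]. That statement takes two variance terms from [3], where they are variances of the *reward*, here $v_i$. In the notation of [1] they read as $\sigma_i^2$. We write $s_i^2$ to cover both readings, and define

$$\mathtt{gap}(T)\triangleq\min\Big\{s_{\max}^2\sum_{i\ne*}\Big(\frac{\Gamma_i^2}{\Delta_i}+1\Big),\ \frac{KQ_{\max}^2}{2}\log T\Big\},$$

$$\mathfrak D(\beta)\triangleq\sum_{k\ge1}\Big(1+\frac1k\Big)^\beta k^{-\beta},\qquad \xi\triangleq12\Big(4(\alpha_R+\alpha_V)+\frac{\alpha_R^2}{\alpha_V}\Big)=12\alpha_V(2+\rho)^2.$$

**Theorem 2** (the bound of Steiger, Wu, and Li)**.** *Let $T\ge2$ and $\alpha_C\le T^{\beta/2-1}$, which allows every $\alpha_C\le1$. With $s_i^2=v_i$, LOBOS satisfies*

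$$\begin{aligned}\mathrm{Reg}(T)\le{}&\alpha_V\Big(\mathtt{gap}(T)+s_*^2+\big(5+4(\beta+2)\mathfrak D(\beta)\big)\sum_i\zeta_i\Big)\\&+\xi\big((\alpha_CT)^{1/\beta}+1\big)\log T\sum_{i\ne*}\frac{\max\{q_i^2,q_i^4\}\,\zeta_i}{\min\{\Delta_i^2,4(2+\rho)^2\}}\\&+\Big(K+2+\frac{\beta2^{\beta-1}}{\beta-1}\Big)(\alpha_CT)^{1-1/\beta}.\end{aligned}\tag{7}$$

*If $N\ge2$, then (7) also holds with $s_i^2=\sigma_i^2$, exactly as printed in [1].*

*Proof.* We compare the terms of (6) with those of (7).

*Switching terms.* The condition on $\alpha_C$ is equivalent to $\alpha_C\le x^{\beta-2}$. It also gives $\alpha_C\le T^{\beta-1}$, which is equivalent to $\alpha_C\le x^{\beta-1}$. So $\alpha_C(K+x)\le(K+1)x^{\beta-1}$, and the third line of (7) covers the last two terms of (6).

*Suboptimal plays.* Let $u_i'\triangleq4\varphi_i^2\log T/\min\{\Delta_i^2,4(2+\rho)^2\}\ge u_i$. Since $\xi Q_i^2=8\alpha_V\varphi_i^2$, the second line of (7) equals $2\alpha_V(x+1)\sum_{i\ne*}\zeta_iu_i'$. Half of it covers the terms $u_i+x\min\{1,u_i\}\le(x+1)u_i'$. The constant $17$ is covered by the first line, because $\mathfrak D(\beta)\ge1$.

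*The term $G$.* Using $1+\log\kappa\le\kappa$, $v_i\le Q_i^2/4$, and $T\ge2$, we get

$$G\le v_{\max}\sum_{i\ne*}\frac{\zeta_i}{\Delta_i}\qquad\text{and}\qquad G\le\frac{Q_{\max}^2}{4}(1+\log T)\le Q_{\max}^2\log T.$$

As $K\ge2$, this shows $G\le\mathtt{gap}(T)$ when $s_i^2=v_i$.

If $N\ge2$, some arm $j\ne*$ has $Q_j=Q_{\max}$. From $\min\{\Delta_j^2,4(2+\rho)^2\}\le2(2+\rho)\Delta_j\le2(2+\rho)\zeta_j$ we get $\zeta_ju_j'\ge3(2+\rho)Q_{\max}^2\log T\ge G$. The unused half of the second line then covers $\alpha_VG$ under either reading. $\square$

**Remark 1** (comparison of the bounds)**.** In (6), the factor $1/\Delta_i^2$ multiplies only $\log T$, while in (7) it multiplies $x\log T$. For $\beta=2$ this improves $O(\sqrt T\log T)$ to $O(\sqrt T)$.

Theorem 1 also covers the cases outside Theorem 2. For any fixed instance and weights, (6) is $\frac{\beta}{\beta-1}x^{\beta-1}+O(x)$, while the second line of (7) has order $x\log T$. So (7) holds as printed for all sufficiently large $T$, whatever $\alpha_C$ and $N$ are. Further, $\alpha_C\ge1$ implies $x\ge1$ and $K+x\le(K+1)x^{\beta-1}$. So Theorem 2 holds for every $\alpha_C$ if $K+2$ is replaced by $\max\{1,\alpha_C\}(K+2)$.

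**Remark 2** (the variance estimate)**.** We used the sample variance, as in the index of [3] that LOBOS adopts. The recursion [1, Eq. (9)] also changes the estimates of arms that are not played, which we treat as a misprint. Applied to the played arm only, it returns $\frac1h\sum_{k=2}^h(z_k-\overline z_k)^2$ after outcomes $z_1,\dots,z_h$ with running means $\overline z_k$.

Both theorems hold for this estimate too. The sample variance equals $\frac1h\sum_{k=2}^h\frac k{k-1}(z_k-\overline z_k)^2$ [15], and $|z_k-\overline z_k|\le(k-1)/k$. The two estimates thus differ by at most $(\log h)/h\le\sqrt{(\log t)/h}$, which changes $\overline w_j(t)$ by at most $Q_j\sqrt{(\log t)/h}$. The proof of (5) used only $1+\rho$ of the factor $2+\rho$ in $\varphi_j$, so (5) still holds. The estimate enters nowhere else.

## V. Counterexamples Outside the Stated Conditions

The following examples show that no condition of Theorem 2 can be removed. They are not used in the proof. All have $M=2$ and $N=1$.

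*1) Large Switching Weight:* Fix $T\ge2$ and take $\mu=(1,1)$, $q=(1,1+\varepsilon)$, and $\alpha_R=\alpha_V$. No frame is lost, so every switch is charged. For small enough $\varepsilon>0$, (1) gives each block up to time $T$ to an arm with the fewest plays. Count the first two timeslots as blocks.

Block lengths never decrease, so by induction the arm that has just played a block leads by between zero and that block's length. Hence no arm plays three blocks in a row. By Lemma 2 there are at least $\sqrt T/2$ blocks, so $C(T)\ge\max\{1,\sqrt T/4-1\}\ge\sqrt T/8$.

Now let $\alpha_R=\alpha_V\to0$. The algorithm is unchanged, $\mathrm{Reg}(T)\to\alpha_CC(T)$, and the first two lines of (7) vanish. With $c_\beta\triangleq4+\beta2^{\beta-1}/(\beta-1)$, the bound (7) then forces $\alpha_C\sqrt T/8\le c_\beta(\alpha_CT)^{1-1/\beta}$, that is,

$$\alpha_C\le(8c_\beta)^\beta\,T^{\beta/2-1}.$$

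So the condition on $\alpha_C$ is necessary up to a factor depending only on $\beta$.

*2) Unscaled Variances:* Take $\mu=(0,p)$, $q=(p,1/p)$, $\alpha_V=\alpha_C=1$, $\alpha_R=1/p$, and $T=2$. Then $w=(0,1)$ and $\Delta_1=\Gamma_1=1$. LOBOS has QoE $1/(2p)$, while playing arm 2 twice has QoE $1/p+1$. As $p\to0$ the regret diverges, but the right side of (7) with $s_i^2=\sigma_i^2$ stays bounded.

*3) A Single Timeslot:* In the previous example, take instead $\alpha_R=1/p-2$ and $T=1$. Then $w=(0,-1)$, $\zeta_2=2$, and $s_*^2=\mathtt{gap}(1)=0$, so the right side of (7) is bounded under either reading. LOBOS plays arm 1 and the optimal policy plays arm 2, so $\mathrm{Reg}(1)=1/p-2$ diverges.

## VI. Concluding Remarks and Future Work

The regret guarantee for LOBOS follows from a telescoping sum, a count of blocks, and the usual UCB argument for Bernoulli means. Lemma 1 uses only the conditional means and variances of the rewards, so it applies to any mean-variance bandit with finite variances and a unique best arm. It may therefore be useful for the two-signal feedback model that [1] proposes for future study.
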